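\documentclass{article}

\usepackage{mathtools,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Open Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Maximal monotonicity of the abstract subdifferential: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In abstract convexity, an arbitrary family $L$ of functions takes the place of the linear functions. D\'iaz Mill\'an, Sukhorukova and Ugon stated that the $L$-subdifferential is a maximal abstract monotone operator under an assumption on sums of support sets. We give a short proof based on Ekeland's principle and one chain of inequalities, with no conjugates, subdifferential calculus or minimising sequences. The statement needs a correction: it omits two hypotheses on which the original proof relies, and we show by counterexamples that it is false without either of them. We prove the theorem with both restored, one of them in a weaker form.
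\end{abstract}

\textbf{Keywords:} abstract convexity, abstract subdifferential, maximal monotonicity, Ekeland's principle

\textbf{MSC2020:} 52A01, 47H05, 49J52, 49J53

\section{Introduction}

Abstract convexity studies the upper envelopes of functions drawn from a prescribed family $L$. Subgradients and monotone operators can be defined for any such family~\cite{PR,Rubinov}, and the $L$-subdifferential $\partial_Lf$ is always monotone. For proper lower semicontinuous (lsc) convex functions on a Banach space, Rockafellar~\cite{Rockafellar} proved that the classical subdifferential is also maximal. For general families this fails, as shown by Burachik and Rubinov (see~\cite[Example~3.1]{BurRub}, as cited in~\cite{DSU}). The main theorem of D\'iaz Mill\'an, Sukhorukova and Ugon~\cite[Theorem~4]{DSU} asserts maximality under a condition on the functions $f+a\|\cdot-x\|$, recalled below as Assumption~\ref{ass}. Our purpose is to give a direct proof of this result.

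One obstacle is that the theorem is false as printed, already for $f(x)=x^2$ on the real line. Its proof applies~\cite[Proposition~17]{DSU} to a translate of $f-v$, where $v\in L$. That step requires $f-v$ to be lsc and $f-v+a\|\cdot\|$ to be bounded below for \emph{every} $a>0$, and neither property follows from the assumption on $f$. We prove the theorem when $f-v$ is lsc and the lower bound holds for \emph{some} $a>0$. This covers all the cases to which the original argument applies. When the functions in $L$ are continuous, it covers all the cases in which the printed statement is true, and when they are Lipschitz it gives that statement with no added hypothesis.

The only earlier argument we know for this theorem is that of~\cite{DSU}. It derives a sum rule from conjugates, infimal convolutions and normal cones, extends the Br{\o}ndsted--Rockafellar theorem, and then follows the minimising sequence argument of Ivanov and Zlateva~\cite{IZ}. The short proofs of the classical theorem in~\cite{IZ,MAS,Rascanu} use a sum rule or a duality formula for $f$ plus a squared norm, which is not part of Assumption~\ref{ass}. Closest to our proof is the least slope argument of Simons~\cite{Simons} (see also~\cite{Phelps}), from which we take the idea of placing a cone under the graph. Producing a subgradient near an approximate minimiser is the idea of Br{\o}ndsted and Rockafellar~\cite{BR}. Our simplification is to replace the cone by a minorant from $L$, shifted vertically, \emph{before} applying Ekeland's principle, and to start that principle from an \emph{arbitrary} point. A single estimate then shows that the slope of the cone can always be multiplied by $5/6$, so that the cone can be made flat.

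Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:calculus} gives a direct proof of the sum rule of~\cite{DSU}, which is not needed afterwards. Section~\ref{sec:monotone} contains the main theorem and the counterexamples, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Our notation follows~\cite{DSU,Rubinov}. Throughout, $X$ is a real Banach space with dual $X^*$, $L$ is a set of real-valued functions on $X$, and $f:X\to\R\cup\{+\infty\}$ is proper, that is, $\dom f=\{x:f(x)<+\infty\}$ is not empty. We write $H_L=\{l-c:l\in L,\ c\in\R\}$. Inequalities between functions are pointwise.

\begin{definition}[Support sets and abstract convexity~\cite{Rubinov}]
For a family $H$ of functions, let $\supp(f,H)=\{u\in H:u\le f\}$. The function $f$ is \emph{$H$-convex} if it is the pointwise supremum of $\supp(f,H)$. A set $U\subset H$ is \emph{$H$-convex} if it is a support set, or equivalently if it contains every $w\in H$ with $w\le\sup_{u\in U}u$.
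\end{definition}

In particular, every $L$-convex function is $H_L$-convex.

\begin{definition}[Abstract subdifferential~\cite{Rubinov}]
The set $\partial_Lf(x)$ consists of those $l\in L$ for which $x$ is a global minimiser of $f-l$.
\end{definition}

We say that $u$ \emph{touches} $f$ at $x$ if $u\le f$ and $u(x)=f(x)$. Thus a function $l\in L$ belongs to $\partial_Lf(x)$ exactly when $l-c$ touches $f$ at $x$ for some $c\in\R$.

\subsection{Ekeland's principle}

\begin{theorem}[{Ekeland~\cite[Theorem~1.1]{Ekeland}}]\label{thm:ekeland}
Let $g:X\to[0,+\infty]$ be lsc, $x\in\dom g$ and $b>0$. There exists $z\in\dom g$ such that
\[
b\|z-x\|\le g(x)\qquad\text{and}\qquad g(z)\le g+b\|\cdot-z\|.
\]
\end{theorem}

This is the usual statement with $\varepsilon=g(x)$ and $\lambda=g(x)/b$. If $g(x)=0$, one takes $z=x$.

\section{The abstract sum rule}\label{sec:calculus}

The following rule is~\cite[Theorem~2]{DSU}, which extends a result of Jeyakumar, Rubinov and Wu~\cite{JRW}. In this section only, we identify $l-c$ with the pair $(l,c)$, as is done in~\cite[Proposition~9]{DSU}. Without that identification, the same proof gives the rule up to additive constants.

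\begin{theorem}[Sum rule]
Let $L_1,L_2$ be families of real-valued functions and $f_1,f_2$ proper functions such that
\[
\supp(f_1+f_2,H_{L_1+L_2})=\supp(f_1,H_{L_1})+\supp(f_2,H_{L_2}).
\]
Then $\partial_{L_1+L_2}(f_1+f_2)(x)=\partial_{L_1}f_1(x)+\partial_{L_2}f_2(x)$ for all $x\in\dom f_1\cap\dom f_2$.
\end{theorem}

\begin{proof}
A common minimiser of $f_1-l_1$ and $f_2-l_2$ minimises their sum, which gives the inclusion $\supset$. Conversely, let $l-c\in H_{L_1+L_2}$ touch $f_1+f_2$ at $x$. By hypothesis $(l,c)=(l_1,c_1)+(l_2,c_2)$, with $l_i\in L_i$ and $l_i-c_i\le f_i$. At $x$ these two inequalities add up to an equality, so both are equalities there. Hence $l_i\in\partial_{L_i}f_i(x)$.
\end{proof}

\section{The abstract subdifferential as a maximal monotone operator}\label{sec:monotone}

\begin{definition}[Abstract monotonicity~\cite{PR}]
A pair $(y,v)\in X\times L$ is \emph{monotonically related} to an operator $T:X\rightrightarrows L$ if
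\begin{equation}\label{eq:related}
(u-v)(z)\ge(u-v)(y)\qquad\text{for all } z\in X,\ u\in T(z).
\end{equation}
The operator is \emph{$L$-monotone} if all pairs in its graph have this property, and \emph{maximal $L$-monotone} if, in addition, no other pair has it.
\end{definition}

Adding a constant to $u$ does not affect~\eqref{eq:related}. For $T=\partial_Lf$, the inequality therefore extends to every $u\in H_L$ that touches $f$ at $z$.

\begin{assumption}[{\cite[Assumption~1]{DSU}}]\label{ass}
For all $a>0$ and $x\in X$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the set $\supp(f,H_L)+\supp(a\|\cdot-x\|,H_{X^*})$ is $H_{L+X^*}$-convex;
\item the function $f+a\|\cdot-x\|$ is bounded below.
\end{enumerate}
\end{assumption}

When $f$ is $H_L$-convex, the set in (a) has supremum $f+a\|\cdot-x\|$, because the norm is the supremum of the dual unit ball. Part (a) then says precisely that
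\begin{equation}\label{eq:split}
\begin{gathered}
\text{every $w\in H_{L+X^*}$ with $w\le f+a\|\cdot-x\|$ is a sum $u+k$, where}\\
\text{$u\in\supp(f,H_L)$, $k$ is continuous affine and $k\le a\|\cdot-x\|$.}
\end{gathered}
\end{equation}
Our proof does not use part (b).

\begin{lemma}\label{lem}
Let $f$ be $H_L$-convex and satisfy Assumption~\ref{ass}\textup{(a)}. If $w\in H_L$, $a>0$ and $w\le f+a\|\cdot-x\|$, then $w+p\in\supp(f,H_L)$ for some $a$-Lipschitz function $p$ with $p(x)=0$.
\end{lemma}

\begin{proof}
Write $w=u+k$ as in~\eqref{eq:split}. An affine function below $a\|\cdot-x\|$ is $a$-Lipschitz and nonpositive at $x$. Take $p=k(x)-k$, so that $w+p=u+k(x)\le f$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{prop}
Let $f$ be as in Lemma~\ref{lem}, let $(y,v)$ be monotonically related to $\partial_Lf$, and suppose that $h=f-v-r$ is lsc, where $r\in\R$. If $h\ge-a\|\cdot-y\|$ for some $a>0$, then $h\ge0$.
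\end{proposition}

\begin{proof}
It suffices to show that $a$ can be replaced by $\frac56a$, since this can be repeated indefinitely.

By Lemma~\ref{lem}, there is an $a$-Lipschitz function $p$ with $p(y)=0$ such that $w=v+r+p\in\supp(f,H_L)$. The function $g=f-w=h-p$ is nonnegative and lsc. Fix any $x\in\dom f$. Theorem~\ref{thm:ekeland} gives $z\in\dom f$ with
\[
\tfrac a2\|z-x\|\le g(x)\qquad\text{and}\qquad w+g(z)\le f+\tfrac a2\|\cdot-z\|.
\]
By Lemma~\ref{lem} again, there is an $\frac a2$-Lipschitz function $q$ such that $u=w+g(z)+q$ lies in $H_L$ and touches $f$ at $z$. Up to a constant, $u-v$ equals the $\frac{3a}2$-Lipschitz function $p+q$. Hence~\eqref{eq:related} gives
\begin{align*}
0&\le(p+q)(z)-(p+q)(y)\\
&\le\tfrac{3a}2\|z-x\|+p(x)+q(x)-q(y)\\
&\le3h(x)-2p(x)+\tfrac a2\|x-y\|\\
&\le3h(x)+\tfrac{5a}2\|x-y\|.
\end{align*}
As $x\in\dom f$ was arbitrary, $h\ge-\frac56a\|\cdot-y\|$.
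\end{proof}

\begin{theorem}[Maximal monotonicity]\label{thm:main}
Let $f$ be an $H_L$-convex function satisfying Assumption~\ref{ass}\textup{(a)}. Then $\partial_Lf$ is $L$-monotone, and its graph contains every monotonically related pair $(y,v)$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $f-v$ is lsc, and
\item $f-v+a\|\cdot\|$ is bounded below for some $a>0$.
\end{enumerate}
In particular, if \textup{(i)} and \textup{(ii)} hold for all $v\in L$, then $\partial_Lf$ is maximal $L$-monotone.
\end{theorem}

\begin{proof}
If $u\in\partial_Lf(z)$ and $v\in\partial_Lf(y)$, then $u(y)-u(z)\le f(y)-f(z)\le v(y)-v(z)$. This is monotonicity.

Now let $(y,v)$ be monotonically related to $\partial_Lf$ and satisfy (i) and (ii). Take a real number $r<f(y)-v(y)$ and put $h=f-v-r$. By (i), $h>0$ on a ball of some radius $\delta>0$ around $y$. By (ii), $h\ge-C(1+\|\cdot-y\|)$ for some $C>0$. Together these give $h\ge-C(1+1/\delta)\|\cdot-y\|$, so $f-v\ge r$ by Proposition~\ref{prop}. Since $r<f(y)-v(y)$ was arbitrary, $y$ minimises $f-v$, that is, $v\in\partial_Lf(y)$.
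\end{proof}

For families of continuous functions, this determines when the conclusion of~\cite[Theorem~4]{DSU} holds.

\begin{corollary}\label{cor}
Let $f$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If the functions in $L$ are continuous, then $\partial_Lf$ is maximal $L$-monotone if and only if \textup{(ii)} holds for every monotonically related pair $(y,v)$.
\item If the functions in $L$ are Lipschitz, then $\partial_Lf$ is maximal $L$-monotone.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $f$ is a supremum of continuous functions, so (i) holds for all $v\in L$. Condition (ii) is then sufficient by Theorem~\ref{thm:main}. It is necessary because $f-v$ is bounded below whenever $v\in\partial_Lf(y)$. In the second case, choose $u\in\supp(f,H_L)$. For every $v\in L$, the function $u-v$ is a Lipschitz minorant of $f-v$, which gives (ii).
\end{proof}

To verify Assumption~\ref{ass} in examples we use the Hahn--Banach sandwich theorem: if a real-valued continuous concave function lies below a proper convex function, then some continuous affine function lies between them.

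\begin{example}[The classical case]\label{ex:classical}
Let $L=X^*$ and let $f$ be proper, lsc and convex, hence $H_L$-convex. If $w\le f+a\|\cdot-x\|$ is continuous and affine, there is a continuous affine $u$ with $w-a\|\cdot-x\|\le u\le f$. Thus~\eqref{eq:split} holds with $k=w-u$, and Corollary~\ref{cor} gives Rockafellar's theorem. This includes functions that fail Assumption~\ref{ass}(b), such as the nonzero elements of $X^*$.
\end{example}

The statement of~\cite[Theorem~4]{DSU} assumes only that $f$ is $L$-convex and satisfies Assumption~\ref{ass}. Each of the next three examples disproves it. The first shows that (ii) cannot be omitted.

\begin{example}\label{ex:quadratic}
Let $X=\R$, $f(x)=x^2$ and $v(x)=2x^2$, and let $L$ consist of $v$ and the affine functions. Then $f$ is $L$-convex and nonnegative. No sum of $v$ and an affine function lies below $f+a|\cdot-x|$. So~\eqref{eq:split} concerns only affine $w$, and Assumption~\ref{ass} holds by Example~\ref{ex:classical}.

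The function $f-v$ has no minimiser, so $v$ is nowhere a subgradient. Each $u\in\partial_Lf(z)$ is therefore affine with slope $2z$, and
\[
u(z)-u(0)=2z^2=v(z)-v(0).
\]
Hence $(0,v)$ is monotonically related to $\partial_Lf$, although $v\notin\partial_Lf(0)$.
\end{example}

Requiring $L$ to be a vector space does not help.

\begin{example}\label{ex:vector}
Let $X=\R$, $f(x)=\cosh x$, $v(x)=x\sinh x$ and $L=\{tv+k:t\in\R,\ k\text{ affine}\}$. Both $f$ and $v$ are convex and nonnegative, $f$ is $L$-convex, and $H_{L+X^*}=H_L=L$. If $w=tv+k\le f+a|\cdot-x|$, then growth at infinity forces $t\le0$, so $w$ is concave. The sandwich theorem gives an affine $m$ with $-a|\cdot-x|\le m\le f-w$. Writing $w=(w+m)-m$ proves~\eqref{eq:split}, so Assumption~\ref{ass} holds.

For the same reason, each $u\in\partial_Lf(z)$ is concave. Since $u'(z)=f'(z)$,
\[
u(z)-u(0)\ge zu'(z)=z\sinh z=v(z)-v(0).
\]
Thus $(0,v)$ is monotonically related to $\partial_Lf$. However, $f-v$ is unbounded below, so $v\notin\partial_Lf(0)$.
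\end{example}

Nor can (i) be omitted, even when $f$ is continuous and (ii) holds for all $v\in L$.

\begin{example}\label{ex:lsc}
On $X=\R$, let $\theta(x)=1/n$ if $x=m/n$ in lowest terms with $n\ge1$, and $\theta(x)=1$ if $x$ is irrational. Then $\theta>0$, and $\theta$ has lower limit $0$ at every point. Let $L=\{-t\theta:t>0\}$ and $f=0$. The function $f$ is $L$-convex, and $f-v\ge0$ for all $v\in L$. If $k$ is affine and $k-t\theta\le a|\cdot-x|$, then taking limits gives $k\le a|\cdot-x|$. This proves~\eqref{eq:split}, so Assumption~\ref{ass} holds. But $\theta$ has no minimiser, so the graph of $\partial_Lf$ is empty and $\partial_Lf$ is not maximal.
\end{example}

\begin{remark}\label{rem:metric}
The proofs of Proposition~\ref{prop} and Theorem~\ref{thm:main} use the linear structure of $X$, the $H_L$-convexity of $f$ and Assumption~\ref{ass} only through Lemma~\ref{lem}. Since Ekeland's principle holds in complete metric spaces, so does Theorem~\ref{thm:main}, with distances in place of norms and the conclusion of the lemma as the hypothesis on $f$.
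\end{remark}

\section{Conclusions and further questions}\label{sec:conclusions}

The maximal monotonicity theorem of~\cite{DSU} is false as printed. It becomes true once $f-v$ is required to be lsc and to lie above a cone, and it then follows from Ekeland's principle and two uses of the assumption on support sets. Neither requirement can be removed.

Both requirements are automatic for families of Lipschitz functions, whereas Example~\ref{ex:vector} shows that maximality can fail for a finite-dimensional space of smooth functions. This suggests the following question.

\begin{problem}
For which families $L$ of continuous functions is $\partial_Lf$ maximal $L$-monotone for every proper $L$-convex function $f$ satisfying Assumption~\ref{ass}?
\end{problem}

\begin{thebibliography}{99}

\bibitem{BR} A.~Br{\o}ndsted and R.~T.~Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

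\bibitem{BurRub} R.~S.~Burachik and A.~M.~Rubinov. On abstract convexity and set valued analysis. \emph{J. Nonlinear Convex Anal.} 9 (2008).

\bibitem{DSU} R.~D\'iaz Mill\'an, N.~Sukhorukova and J.~Ugon. Variational properties of the abstract subdifferential operator. arXiv:2206.02565.

\bibitem{Ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{IZ} M.~Ivanov and N.~Zlateva. Maximal monotonicity of the subdifferential of a convex function: a direct proof. arXiv:1608.08861.

\bibitem{JRW} V.~Jeyakumar, A.~M.~Rubinov and Z.~Y.~Wu. Generalized Fenchel's conjugation formulas and duality for abstract convex functions. \emph{J. Optim. Theory Appl.} 132 (2007), 441--458.

\bibitem{MAS} M.~Marques Alves and B.~F.~Svaiter. A new proof for maximal monotonicity of subdifferential operators. \emph{J. Convex Anal.} 15 (2008), 345--348.

\bibitem{PR} D.~Pallaschke and S.~Rolewicz. \emph{Foundations of Mathematical Optimization: Convex Analysis without Linearity}. Kluwer, 1997.

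\bibitem{Phelps} R.~R.~Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}. 2nd ed. Lecture Notes in Mathematics 1364. Springer, 1993.

\bibitem{Rascanu} A.~R\u{a}\c{s}canu. On the maximal monotonicity of subdifferential operators. arXiv:1910.03847.

\bibitem{Rockafellar} R.~T.~Rockafellar. On the maximal monotonicity of subdifferential mappings. \emph{Pacific J. Math.} 33 (1970), 209--216.

\bibitem{Rubinov} A.~M.~Rubinov. \emph{Abstract Convexity and Global Optimization}. Kluwer, 2000.

\bibitem{Simons} S.~Simons. The least slope of a convex function and the maximal monotonicity of its subdifferential. \emph{J. Optim. Theory Appl.} 71 (1991), 127--136.

\end{thebibliography}

\end{document}
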